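\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}

\title{A Short Proof of Minimal Order Recovery by Thresholded Ho-Kalman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the guarantees of Zheng, Jedra and Proutière for Thresholded Ho-Kalman: an oracle inequality for the Hankel matrix, recovery of the system order, and error bounds for the system matrices. The deterministic part reduces to an orthogonal decomposition and a difference of two squares. The least-squares estimate, which the original proof imports, is derived here by Gaussian decoupling. In the normalization under which that estimate was published, we obtain the original theorem with its exact threshold and with smaller constants. For arbitrary input and noise variances the original statement is false. We give counterexamples, and prove the theorem for all variances with the scale factor of the threshold corrected.
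\end{abstract}

\section{Introduction}

We consider the identification of a partially observed linear time-invariant system of unknown order. The Thresholded Ho-Kalman algorithm of Zheng, Jedra and Proutière \cite{ZJP} fits a Hankel matrix by least squares, discards its singular values below a threshold, and extracts a realization from what remains. Their main result \cite[Theorem 5.3]{ZJP} bounds the Frobenius error of the thresholded matrix, gives a trajectory length beyond which its rank is the system order, and bounds the error of the realization.

The proof in \cite{ZJP} combines a two-stage analysis of thresholding with three substantial outside results: the least-squares bound of Sarkar, Rakhlin and Dahleh \cite[Theorem 5.1]{SRD}, the factor perturbation lemma of Tu et al.\ \cite[Lemma 5.14]{Tu}, and the analysis of the Ho-Kalman algorithm by Oymak and Ozay \cite{OO}. We use none of them, and rely only on textbook facts about matrices and Gaussian vectors. The proof has three steps.
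\begin{itemize}
\item[(i)] The thresholding error is the orthogonal sum of the retained noise and the discarded signal. Bounding each gives the oracle inequality at once.
\item[(ii)] After a rotation, the distance between two balanced factorizations is controlled by a difference of two squares. One exact identity then bounds the error on the state matrix, with no perturbation theory for pseudo-inverses.
\item[(iii)] The regression residual is kept in one piece, as a Gaussian matrix whose product with the regressors has mean zero. One decoupling inequality, applied twice, bounds this product. No nets, chaining or self-normalized martingales are needed.
\end{itemize}

The statement itself needs one correction. The bound of \cite{SRD} is stated for unit input and noise variances and a gain bound $\beta\ge1$. In \cite{ZJP} it is transferred to general variances $\sigma_u^2,\sigma_z^2$ with an incorrect scale factor, and the resulting theorem can fail when $\sigma_u$ or $\sigma_z/\beta$ is large (Section \ref{sec:examples}). Our Theorem \ref{thm:single} holds for all variances. It contains \cite[Theorem 5.3]{ZJP} as printed whenever $\sigma_u\le1$ and $\sigma_z\le\beta$, which includes the normalization of \cite{SRD}, and neither restriction can be dropped from the printed statement. We also correct and prove the companion theorem for multiple trajectories.

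\section{Related work}

Oracle inequalities for singular value thresholding appear in \cite{BSW,Chatterjee} and, with a short proof by comparison with an oracle truncation, in \cite{RH}. The version of \cite{ZJP} reappears in \cite{ZJP2}. The decomposition in step (i) is familiar from the analysis of the truncated SVD, see e.g.\ \cite{LHZ}, and we claim no new idea there. Finite-time order recovery by thresholding a penalized estimator was obtained earlier by Djehiche and Mazhar \cite{DM}.

In step (ii), the rotation is the Procrustes alignment used in \cite{Tu}. There, the factors are compared under a closeness assumption, by reduction to a separate lemma on symmetric factorizations. Our direct computation needs neither; it is in the spirit of the Powers--St{\o}rmer inequality \cite{PS}.

In step (iii), Gaussian decoupling is standard \cite{LV}. Its combination with Gaussian comparison and a self-bounding inequality follows van Handel's treatment of sample covariances \cite{vH}; see \cite{HL} for dependent data. The analysis in \cite{SRD} instead splits the residual into several terms and reduces them to self-normalized bounds. For the input covariance we use classical even-odd blocking with the method of Ahlswede and Winter \cite{AW}. A sharper, two-sided estimate of that matrix is \cite[Theorem 2.1]{DM}.

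\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the operator norm, Frobenius norm and trace inner product of matrices, and $\|\cdot\|$ for the Euclidean norm. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $M^\dagger$ is its pseudo-inverse. The matrix $M(\xi)$ is obtained by setting the singular values below $\xi$ to zero. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, taken sufficiently large in hypotheses on the sample size.

\subsection{Model and assumptions}
The system has order $n\ge1$, is controllable and observable, and evolves as
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,\qquad x_1=0.
\]
The vectors $u_t\sim\mathcal N(0,\sigma_u^2I_{d_u})$ and $z_t\sim\mathcal N(0,\sigma_z^2I_{d_y})$ are all independent. Throughout, we fix a window $\tau\ge n+1$ and set $H=(CA^{i+j-2}B)_{1\le i,j\le\tau}$, a matrix of rank $n$.

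\subsection{Ho-Kalman algorithm and its thresholded version}
For a matrix $M$ of the same size as $H$, let $M^\rightarrow$ be $M$ without its last block column, and $M^\leftarrow$ be $M$ without its first. The Ho-Kalman algorithm \cite{HK} takes a compact SVD $H^\rightarrow=\Phi S\Psi^\top$ and sets
\[
O=\Phi S^{1/2},\qquad Q=S^{1/2}\Psi^\top,\qquad \bar A=O^\dagger H^\leftarrow Q^\dagger .
\]
The first $d_u$ columns of $Q$ form $\bar B$, and the first $d_y$ rows of $O$ form $\bar C$. We have $H^\rightarrow=\mathcal O\mathcal C$ and $H^\leftarrow=\mathcal OA\mathcal C$, where the observability matrix $\mathcal O$ ($\tau$ blocks) and the controllability matrix $\mathcal C$ ($\tau-1$ blocks) have rank $n$. So $H^\rightarrow$ has rank $n$, its row and column spaces contain those of $H^\leftarrow$, and therefore
\begin{equation}\label{eq:shift}
H^\leftarrow=O\bar AQ .
\end{equation}
Given an estimate $\hat H$ and a threshold $\xi>0$, Thresholded Ho-Kalman performs the same operations on $\hat H(\xi)$. This produces $\hat O,\hat Q,\hat A,\hat B,\hat C$ and the order estimate $\rank\hat H(\xi)$. We write
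\[
Z=\hat H-H,\qquad E=\hat H(\xi)-H .
\]

\subsection{Standard tools}
We use Weyl's inequality $|s_i(M)-s_i(M')|\le\|M-M'\|_2$ and, for symmetric matrices, the Golden--Thompson inequality $\tr e^{M+M'}\le\tr(e^Me^{M'})$ \cite{Bhatia}. We also need two Gaussian estimates. The first is the Chevet--Gordon bound \cite[Proposition 10.1]{HMT}: if $X$ is fixed and $\Gamma$ has $d$ columns and i.i.d.\ $\mathcal N(0,1)$ entries, then
\begin{equation}\label{eq:chevet}
\Ex\|X\Gamma\|_2\le\|X\|_F+\sqrt d\,\|X\|_2 .
\end{equation}
The second is Gaussian concentration in the moment form of \cite{AS}: if $f\ge0$ is an $L$-Lipschitz function of a standard Gaussian vector and $p\ge2$, then
\begin{equation}\label{eq:moment}
\|f\|_{L^p}^2\le(\Ex f)^2+(p-1)L^2 .
\end{equation}
For $p=2$ this is the Gaussian Poincaré inequality. For larger $p$, the log-Sobolev inequality $\Ent(\varphi^2)\le2\Ex\|\nabla\varphi\|^2$ \cite{BLM} with $\varphi=f^{p/2}$ gives
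$\frac{d}{dp}\|f\|_{L^p}^2=\frac2{p^2}\|f\|_{L^p}^{2-p}\Ent(f^p)\le L^2$.

\section{Singular value thresholding and realization}\label{sec:det}

The results of this section are deterministic and apply to any initial estimate $\hat H$. All proofs are in Appendix \ref{app}.

\begin{proposition}\label{prop:threshold}
Suppose that $\|Z\|_2\le\theta\xi$ with $0<\theta<1$. Then $\|E\|_2\le2\xi$, and $\rank\hat H(\xi)\le n$ with equality if $2\xi\le s_n(H)$. Moreover, for $k=0,\dots,n$,
\[
\|E\|_F^2\le\big(\theta^2+(1+\theta)^2\big)k\xi^2+\Big(1+\frac{\theta^2}{(1-\theta)^2}\Big)\sum_{i>k}s_i^2(H).
\]
\end{proposition}

For $\theta=1/2$ the two constants are $5/2$ and $2$, against $72$ and $18$ in \cite[Proposition 4.1]{ZJP}. To pass from the matrix to the realization, we compare balanced factorizations.

\begin{lemma}\label{lem:balanced}
Let $O,\hat O\in\R^{a\times n}$ and $Q,\hat Q\in\R^{n\times b}$ satisfy $O^\top O=QQ^\top=S$ and $\hat O^\top\hat O=\hat Q\hat Q^\top=\hat S$. Then there is an orthogonal matrix $P$ with
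\[
\lmin(S)\big(\|O-\hat OP\|_F^2+\|Q-P^\top\hat Q\|_F^2\big)\le4\|OQ-\hat O\hat Q\|_F^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:real}
Suppose that $\|Z\|_2<\xi\le s_n(H^\rightarrow)/4$. Then there is an orthogonal $P\in\R^{n\times n}$ with
\begin{equation}\label{eq:real}
\|\bar A-P^\top\hat AP\|_F\le\frac{9\|H\|_2\|E\|_F}{s_n^2(H^\rightarrow)},\qquad
\max\big(\|\bar B-P^\top\hat B\|_F,\|\bar C-\hat CP\|_F\big)\le\frac{2\|E\|_F}{\sqrt{s_n(H^\rightarrow)}} .
\end{equation}
\end{proposition}

\section{Learning from a single trajectory}

\subsection{Initial Hankel matrix estimation}
We observe one trajectory of length $T$. For the $N=T-2\tau+1$ times $t=\tau+1,\dots,T-\tau+1$, let $\tilde u_t$ stack $u_{t-1},\dots,u_{t-\tau}$, and let $\tilde y_t$ stack $y_t,\dots,y_{t+\tau-1}$. Let $U$ and $Y$ be the matrices with columns $\tilde u_t$ and $\tilde y_t$. The least-squares estimator is
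\begin{equation}\label{eq:lse}
\hat H=YU^\top(UU^\top)^\dagger .
\end{equation}

\begin{assumption}\label{ass:beta}
The $H_\infty$ norm of the system, that is, the $\ell_2$ gain of its noiseless input-output map, is at most $\beta$.
\end{assumption}

For $\delta\in(0,1)$ and a scale factor $\kappa$, define
\begin{equation}\label{eq:xi}
D=d_y\tau+d_u+\log(1/\delta),\qquad \xi=8\kappa\sqrt{\frac{\tau D}{T}},\qquad T_0=\tau d_u\log\frac{\tau d_u}{\delta}.
\end{equation}

\begin{proposition}\label{prop:lse}
Under Assumption \ref{ass:beta}, let $\kappa\ge\max(\beta,\sigma_z/\sigma_u)$ and $T\gtrsim T_0$. Then $\|Z\|_2\le0.9\,\xi$ with probability at least $1-\delta$.
\end{proposition}

\subsection{Thresholded Ho-Kalman algorithm}

\begin{theorem}\label{thm:single}
Under Assumption \ref{ass:beta}, let $\kappa\ge\max(\beta,\sigma_z/\sigma_u)$, and define $\hat H$ and $\xi$ by \eqref{eq:lse} and \eqref{eq:xi}. If $T\gtrsim T_0$, the following hold simultaneously with probability at least $1-\delta$.\\
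(a) Hankel estimation error. We have
\[
\|\hat H(\xi)-H\|_F^2\le\min_{k=0,\dots,n}\Big(5k\xi^2+82\sum_{i=k+1}^ns_i^2(H)\Big).
\]
(b) Order recovery. If $T\ge256\,T_1$, where $T_1=\kappa^2\tau D/s_n^2(H)$, then $\rank\hat H(\xi)=n$.\\
(c) Parameter estimation error. If $T\ge1024\,T_2$, where $T_2=\kappa^2\tau D/s_n^2(H^\rightarrow)$, then \eqref{eq:real} holds for some orthogonal $P$.
\end{theorem}

The quantities $\xi,T_1,T_2$ of \cite[Theorem 5.3]{ZJP} are exactly those above for the choice
\begin{equation}\label{eq:printed}
\kappa_*=\max(\beta,\sigma_z/\sqrt\tau)/\sigma_u ,
\end{equation}
which is admissible when $\sigma_u\le1$ and $\sigma_z\le\beta$. The constants $9$ and $2$ in \eqref{eq:real} replace their $50$ and $\sqrt5$.

Their burn-in condition also implies ours. It reads $T\gtrsim\tau\log^2(\tau)(x^2+\log\tau)$ with $x=d_u\log(d_u^2/\delta)$. Since $\tau\ge2$ and $d_u\le1+x$,
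\[
T_0\le\tau\big((1+x)\log\tau+x\big)\lesssim\tau\log^2(\tau)(x^2+\log\tau).
\]
Finally, the proof in \cite{ZJP} starts from the event $\|Z\|_2\le\xi/2$. For any other variances at which that event has the claimed probability, Section \ref{sec:det} with $\theta=1/2$ yields the printed conclusions too.

\section{Learning from multiple trajectories}

\subsection{Initial Hankel matrix estimation}
Here we observe $T'=\lfloor T/(2\tau-1)\rfloor$ independent trajectories started at zero. Each gives one sample of $y_{2\tau}=G\bar u+z_{2\tau}$, where $\bar u$ stacks $u_{2\tau-1},\dots,u_1$ and $G=(CB\ \cdots\ CA^{2\tau-2}B)$. Let $(\hat G_1\ \cdots\ \hat G_{2\tau-1})$ be the least-squares estimate of $G$, and set $\hat H=(\hat G_{i+j-1})_{1\le i,j\le\tau}$.

\subsection{Thresholded Ho-Kalman algorithm}

\begin{theorem}\label{thm:multi}
Let $\delta\in(0,1)$ and $T\gtrsim\tau(\tau d_u+\log(1/\delta))$. Let $\xi>0$ satisfy
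\[
\xi\ge13\,\frac{\sigma_z}{\sigma_u}\,\tau\sqrt{\frac{d_y+d_u+\log(8\tau/\delta)}{T}} .
\]
With probability at least $1-\delta$: (a) the inequality of Theorem \ref{thm:single}(a) holds; (b) $\rank\hat H(\xi)=n$ if $2\xi\le s_n(H)$; (c) \eqref{eq:real} holds for some orthogonal $P$ if $4\xi\le s_n(H^\rightarrow)$.
\end{theorem}

The threshold in \cite[Theorem 6.2]{ZJP} is $4(\sigma_z/\sigma_u)\sqrt{\tau\min(d_y,\tau)(\tau d_u+\log(1/\delta))/T}$. It is admissible here when $\min(d_y,\tau)d_u\ge11(d_y+d_u+\log(8\tau/\delta))$, but it is not valid in general. Theorem \ref{thm:multi} trades the factor $\min(d_y,\tau)$, whose removal is asked for in \cite{ZJP}, for additive terms.

\section{Counterexamples to the uncorrected thresholds}\label{sec:examples}

All three examples have $n=1$ and $A=0$, and we take $\delta=1/e$. Since $\|Z\|_2\le\|E\|_2+\xi$, conclusion (a) with $k=1$ forces $\|Z\|_2\lesssim\xi$, whatever its universal constant.

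\paragraph{Large inputs.} Take $d_u=d_y=1$, $B=C=\beta=\sigma_z=1$ and $\tau=2$. Fix $T$ beyond the burn-in, and scale the inputs so that $\sigma_u\to\infty$. Under \eqref{eq:printed}, $\xi$ and $T_1$ tend to zero. Meanwhile $\hat H$ tends to the noiseless estimate $\left(\begin{smallmatrix}1&0\\a&b\end{smallmatrix}\right)$, where $(a,b)$ are the coefficients of the regression of $u_t$ on $(u_{t-1},u_{t-2})$. The coefficient $b$ is a rational function of the inputs and equals $1$ at the sequence $1,0,1,0,\dots$, so it is almost surely nonzero. The estimated order is thus $2$ with probability tending to one, and (b) fails.

\paragraph{Dominant noise.} Take $\sigma_u=\sigma_z=1$, $d_y=1$, $d_u=\tau$, $B=(1\ 0\ \cdots\ 0)$ and $C=\beta=\tau^{-1/2}$. Under \eqref{eq:printed}, $T\xi^2=64(2\tau+1)$. The first row of $Y-HU$ is $(z_t)_t$, so given the inputs, the first row of $Z$ has law $\mathcal N(0,(UU^\top)^{-1})$. As $T\to\infty$ we have $UU^\top/T\to I$, so $T$ times the squared norm of this row converges in law to $\chi^2_{\tau^2}$. Taking $\tau$ large and then $T$ large gives $\|Z\|_2\gtrsim\sqrt\tau\,\xi$ with probability close to one. Hence (a) fails, by the very factor $\sqrt\tau$ that our choice of $\kappa$ restores.

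\paragraph{Many outputs.} In the multiple trajectory setting, fix $\tau=2$, $d_u=1$, $\sigma_u=\sigma_z=1$ and $T$, and let $d_y\to\infty$. The printed threshold and burn-in stay constant. Given the inputs, $\hat G_1-CB$ has $d_y$ i.i.d.\ nondegenerate Gaussian entries. So $\|Z\|_2\to\infty$ in probability, and (a) fails.

\section{Conclusion}

The guarantees of Thresholded Ho-Kalman follow by elementary matrix computations from the single event $\|Z\|_2\le0.9\,\xi$, and standard Gaussian inequalities show that this event is likely. Gaussianity, which is part of the model, is used only in this last step. We have not treated the sub-Gaussian extension mentioned without proof in \cite{ZJP}, nor tried to optimize the dependence of the single trajectory threshold on $\tau$.

\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
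\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1, 1994.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BSW} F.~Bunea, Y.~She and M.~Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39, 2011.
\bibitem{Chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 43, 2015.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DM} B.~Djehiche and O.~Mazhar. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625, 2022.
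\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem{HL} F.~Han and Y.~Li. Moment bounds for large autocovariance matrices under dependence. arXiv:1809.08760, 2018.
\bibitem{HK} B.~L.~Ho and R.~E.~Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14, 1966.
\bibitem{LV} E.~Levina and R.~Vershynin. Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields}, 153, 2012.
\bibitem{LHZ} Y.~Luo, R.~Han and A.~Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra Appl.}, 630, 2021.
\bibitem{OO} S.~Oymak and N.~Ozay. Non-asymptotic identification of LTI systems from a single trajectory. In \emph{American Control Conference}, 2019.
\bibitem{PS} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16, 1970.
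\bibitem{RH} P.~Rigollet and J.-C.~Hütter. High-dimensional statistics. arXiv:2310.19244, 2023.
\bibitem{SRD} T.~Sarkar, A.~Rakhlin and M.~Dahleh. Finite time LTI system identification. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1902.01848.
\bibitem{SOF} Y.~Sun, S.~Oymak and M.~Fazel. Finite sample identification of low-order LTI systems via nuclear norm regularization. \emph{IEEE Open J. Control Syst.}, 1, 2022.
\bibitem{Tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{ICML}, 2016.
\bibitem{vH} R.~van Handel. Structured random matrices. In \emph{Convexity and Concentration}, Springer, 2017.
\bibitem{ZJP} F.~Zheng, Y.~Jedra and A.~Proutière. Minimal order recovery through rank-adaptive identification. arXiv:2506.08720, 2025.
\bibitem{ZJP2} F.~Zheng, Y.~Jedra and A.~Proutière. Near-optimal rank adaptive inference of high dimensional matrices. In \emph{AISTATS}, 2026. arXiv:2510.08117.
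\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:threshold}}
Write $s_i=s_i(H)$ and $r=\rank\hat H(\xi)$. By Weyl's inequality, $s_i\ge(1-\theta)\xi>0$ for $i\le r$, so $r\le n$. Likewise, $s_n\ge2\xi$ implies $s_n(\hat H)\ge\xi$, and then $r=n$.

Let $\Pi$ be the orthogonal projector onto the range of $\hat H(\xi)$, so that $\hat H(\xi)=\Pi\hat H$ and $\|(I-\Pi)\hat H\|_2\le\xi$. Then
\[
E=Z-(I-\Pi)\hat H=\Pi Z-(I-\Pi)H .
\]
The first expression gives $\|E\|_2\le2\xi$. In the second, the two terms have orthogonal ranges. The matrix $\Pi Z$ has rank at most $r$ and norm at most $\theta\xi$. The $i$-th singular value of $(I-\Pi)H$ is at most $s_i$, and also at most $\|(I-\Pi)(\hat H-Z)\|_2\le(1+\theta)\xi$. Hence
\[
\|E\|_F^2\le\sum_{i\le r}\theta^2\xi^2+\sum_{i\le n}\min\big((1+\theta)^2\xi^2,\,s_i^2\big).
\]
For $i\le k$, use the bounds in terms of $\xi$. For $i>k$, use $\xi\le s_i/(1-\theta)$ in the first sum and $s_i^2$ in the second. \hfill$\Box$

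\subsection{Proof of Lemma \ref{lem:balanced}}
By the polar decomposition, there is an orthogonal $P$ such that $(O^\top\hat O+Q\hat Q^\top)P$ is symmetric positive semidefinite. Replace $(\hat O,\hat Q,\hat S)$ by $(\hat OP,P^\top\hat Q,P^\top\hat SP)$, which preserves the hypotheses and the product $\hat O\hat Q$. Now $K:=O^\top\hat O+Q\hat Q^\top\succeq0$. With $\Sigma=S+\hat S$,
\begin{equation}\label{eq:gap}
2(\Sigma-K)=(O-\hat O)^\top(O-\hat O)+(Q-\hat Q)(Q-\hat Q)^\top\succeq0 .
\end{equation}
Expanding the square and using $4\langle M,M'\rangle\le\|M+M'\|_F^2\le2\|M\|_F^2+2\|M'\|_F^2$, we get
\begin{align*}
2\|OQ-\hat O\hat Q\|_F^2&=2\|S\|_F^2+2\|\hat S\|_F^2-4\langle O^\top\hat O,Q\hat Q^\top\rangle\\
&\ge\|\Sigma\|_F^2-\|K\|_F^2=\langle\Sigma+K,\Sigma-K\rangle\ge\lmin(S)\tr(\Sigma-K).
\end{align*}
The last step uses $\Sigma+K\succeq S$ and $\Sigma-K\succeq0$. Taking the trace in \eqref{eq:gap} finishes the proof. \hfill$\Box$

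\subsection{Proof of Proposition \ref{prop:real}}
Let $s=s_n(H^\rightarrow)$ and $h=\|H\|_2\ge s$. By Proposition \ref{prop:threshold} and Weyl's inequality, $\hat H(\xi)^\rightarrow$ has rank at most $n$ and $n$-th singular value at least $s-2\xi\ge s/2$. Thus $\hat O^\dagger\hat O=\hat Q\hat Q^\dagger=I_n$, and $\hat O^\dagger,\hat Q^\dagger$ have operator norm at most $\sqrt{2/s}$.

Take $P$ from Lemma \ref{lem:balanced} and absorb it into $\hat O$ and $\hat Q$. This replaces $(\hat A,\hat B,\hat C)$ by $(P^\top\hat AP,P^\top\hat B,\hat CP)$. Since $\hat O\hat Q-OQ=E^\rightarrow$, both $\|O-\hat O\|_F$ and $\|Q-\hat Q\|_F$ are at most $2\|E\|_F/\sqrt s$. Passing to submatrices gives the bounds for $\hat B$ and $\hat C$.

By \eqref{eq:shift}, $\hat A=\hat O^\dagger(E^\leftarrow+O\bar AQ)\hat Q^\dagger$, which rearranges to
\[
\hat A-\bar A=\hat O^\dagger E^\leftarrow\hat Q^\dagger+\hat O^\dagger(O-\hat O)\,\bar AQ\,\hat Q^\dagger+\bar A(Q-\hat Q)\hat Q^\dagger .
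\]
Here $\|\bar AQ\|_2=\|O^\dagger H^\leftarrow\|_2\le h/\sqrt s$ and $\|\bar A\|_2\le h/s$. Therefore
\[
\|\hat A-\bar A\|_F\le\Big(\frac2s+\frac{4h}{s^2}+\frac{2\sqrt2\,h}{s^2}\Big)\|E\|_F\le\frac{9h}{s^2}\|E\|_F . \tag*{$\Box$}
\]

\subsection{Proof of Proposition \ref{prop:lse}}
Set $p=2+2\log(1/\delta)$. For a random matrix $X$, let $[X]$ and $[X]_F$ be the $L^p$ norms of $\|X\|_2$ and $\|X\|_F$.

\begin{lemma}\label{lem:product}
Let $X\in\R^{m\times N}$ and $V\in\R^{d\times N}$ be linear functions of a standard Gaussian vector $g$, with $\|V\|_F\le L\|g\|$. Then
\[
[XV^\top-\Ex XV^\top]^2\le4L^2\big(2[X]_F^2+(2d+p-1)[X]^2\big).
\]
\end{lemma}
\emph{Proof.} Let $g'$ be an independent copy of $g$. The vectors $g_\pm=(g\pm g')/\sqrt2$ are independent and standard Gaussian, and by linearity
\[
XV^\top-\Ex XV^\top=2\,\Ex\big(X(g_+)V(g_-)^\top\mid g\big).
\]
The entries of $V$ have covariance matrix at most $L^2I$. So adding a suitable independent centered Gaussian matrix to $V(g_-)^\top$ turns it into $L\Gamma$, where $\Gamma$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $g_+$. This does not change the conditional expectation, and Jensen's inequality gives $[XV^\top-\Ex XV^\top]\le2L[X(g_+)\Gamma]$.

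For fixed $X$, the map $\Gamma\mapsto\|X\Gamma\|_2$ is $\|X\|_2$-Lipschitz. By \eqref{eq:chevet} and \eqref{eq:moment}, its squared $L^p$ norm is at most $2\|X\|_F^2+(2d+p-1)\|X\|_2^2$. Take the $L^{p/2}$ norm in $g_+$. \hfill$\Box$

\medskip
Dividing all signals by $\sigma_u$ leaves $\hat H$ unchanged, so we may assume $\sigma_u=1$. Put $m=\tau d_y$, $\varepsilon=10^{-3}$ and $W=(Y-HU)/(\sqrt2\kappa)$. When $UU^\top$ is invertible,
\begin{equation}\label{eq:Z}
Z=\sqrt2\kappa\,WU^\top(UU^\top)^{-1}.
\end{equation}

\paragraph{Step 1: the product $WU^\top$.}
Let $u,z,y$ stack the signals up to time $T$. Write $z=\sigma_z\zeta$, so that $g=(u,\zeta)$ is standard Gaussian. By Assumption \ref{ass:beta}, $\|y\|\le\beta\|u\|+\sigma_z\|\zeta\|\le\sqrt2\kappa\|g\|$. In particular, each $\tilde y_t$ has covariance at most $2\kappa^2I$. Also $\|H\|_2\le\beta$, because $H$ is a submatrix of the input-output map up to the order of its columns. We have $\Ex\tilde y_t\tilde u_t^\top=H$ and $\Ex\tilde u_t\tilde u_t^\top=I$, and each sample occurs at most $\tau$ times in $Y$ or $U$. It follows that
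\[
\Ex WU^\top=0,\qquad \Ex WW^\top=\frac{\Ex YY^\top-NHH^\top}{2\kappa^2}\preceq NI_m,\qquad\|W\|_F\le2\sqrt\tau\,\|g\| .
\]
Nothing else about the system will be used.

By \eqref{eq:moment}, $[W]_F^2\le Nm+4p\tau$. Lemma \ref{lem:product} with $X=V=W$, together with $[W]_F^2\le m[W]^2$, gives
\[
[W]^2\le[WW^\top]\le N+4\sqrt{\tau(4m+p)}\,[W].
\]
Hence
\begin{equation}\label{eq:W}
[W]_F\le\sqrt{Nm}+2\sqrt{p\tau},\qquad[W]\le\sqrt N+4\sqrt{\tau(4m+p)} .
\end{equation}
The block rows $U_1,\dots,U_\tau\in\R^{d_u\times N}$ of $U$ satisfy $\|U_j\|_F\le\|g\|$, and $\|WU^\top\|_2^2\le\sum_j\|WU_j^\top\|_2^2$. Apply the lemma again, with $X=W$ and $V=U_j$. Writing $q=2d_u+p-1\ge p$, we obtain
\[
[WU^\top]\le2\sqrt\tau\,\big(2[W]_F^2+q[W]^2\big)^{1/2}\le2\sqrt{\tau(2m+q)}\,\big(\sqrt N+\sqrt{32\tau q}\big).
\]
The second inequality uses \eqref{eq:W}, the triangle inequality in $\R^2$, and $8p+16q(4m+p)\le32q(2m+q)$.

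Since $D\ge3$, we have $2m+q=2D+1\le7D/3$. Since $\tau q\lesssim T_0$, the hypothesis $T\gtrsim T_0$ gives $N\ge(1-\varepsilon)T$ and $32\tau q\le\varepsilon^2N$. By Markov's inequality, outside an event of probability at most $e^{-p/2}=\delta/e$,
\begin{equation}\label{eq:cross}
\|WU^\top\|_2\le\sqrt e\,[WU^\top]\le2(1+\varepsilon)\sqrt{7e\,\tau DN/3}.
\end{equation}

\paragraph{Step 2: the matrix $UU^\top$.}
Let $d=\tau d_u$ and $\mu=\lmin(UU^\top)$. Cut the $N$ times into consecutive intervals $J_k$ of length $\tau$, the last possibly shorter, and put $M_k=\sum_{t\in J_k}\tilde u_t\tilde u_t^\top$. The $M_k$ with $k$ of a given parity involve disjoint sets of inputs, so they are independent.

The matrix $R=\Ex\tilde u_s\tilde u_t^\top$ is a shift: $\|R\|_2\le1$, and $\tr R$ equals $d$ if $s=t$ and $0$ otherwise. The Gaussian fourth moment formula reads $\Ex\tilde u_s\tilde u_s^\top\tilde u_t\tilde u_t^\top=I+R^2+(\tr R)R$. Thus
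\[
\Ex M_k=|J_k|I,\qquad\|\Ex M_k^2\|_2\le2|J_k|^2+d|J_k|\le3d|J_k| .
\]
Take $\lambda=\varepsilon/(3d)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\|\Ex e^{-\lambda M_k}\|_2\le e^{-\lambda(1-\varepsilon/2)|J_k|}$.

Let $\Sigma_0$ and $\Sigma_1$ be the sums of the $M_k$ over even and odd $k$, so that $\mu\ge\lmin(\Sigma_0)+\lmin(\Sigma_1)$. Apply Cauchy--Schwarz, then remove the independent summands one at a time by Golden--Thompson:
\[
\Ex e^{-\lambda\mu/2}\le\big(\Ex\tr e^{-\lambda\Sigma_0}\cdot\Ex\tr e^{-\lambda\Sigma_1}\big)^{1/2}\le d\,e^{-\lambda(1-\varepsilon/2)N/2}.
\]
By Markov's inequality, $\mathbb P(\mu\le(1-\varepsilon)N)\le d\,e^{-\varepsilon^2N/(12d)}$, which is at most $\delta/2$ for $T\gtrsim T_0$.

\paragraph{Step 3: conclusion.}
With probability at least $1-\delta$, both \eqref{eq:cross} and $\mu>(1-\varepsilon)N$ hold. As $\sqrt{56e/3}<7.13$, equation \eqref{eq:Z} then gives
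\[
\|Z\|_2\le\frac{1+\varepsilon}{(1-\varepsilon)^{3/2}}\sqrt{\frac{56e}3}\;\kappa\sqrt{\frac{\tau D}T}\le7.2\,\kappa\sqrt{\frac{\tau D}T}=0.9\,\xi . \tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{thm:single}}
On the event of Proposition \ref{prop:lse}, apply Proposition \ref{prop:threshold} with $\theta=0.9$, and Proposition \ref{prop:real}. The conditions $T\ge256\,T_1$ and $T\ge1024\,T_2$ say exactly that $2\xi\le s_n(H)$ and $4\xi\le s_n(H^\rightarrow)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:multi}}
Again it suffices to show that $\|Z\|_2\le0.9\,\xi$ with probability at least $1-\delta$. We use the following form of Gordon's theorem \cite[Theorem II.13]{DS}. For an $a\times b$ matrix $\Gamma$ with i.i.d.\ $\mathcal N(0,1)$ entries and $a\ge b$, each of the events $s_1(\Gamma)>\sqrt a+\sqrt b+t$ and $s_b(\Gamma)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

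Let $\sigma=\sigma_z/\sigma_u$, $w=2\tau-1$ and $\Delta_k=\hat G_k-CA^{k-1}B$. The hypothesis on $T$ gives $T'\ge T/(2\tau)$. It also gives, with probability at least $1-\delta/2$, that the Gram matrix of the inputs is at least $\sigma_u^2T'I/2$. Condition on such inputs. The rows of $(\Delta_1\ \cdots\ \Delta_w)$ are then i.i.d.\ centered Gaussian vectors with covariance at most $(4\tau\sigma^2/T)I$.

As in \cite{SOF}, we pass to the Fourier basis. With its block columns reversed, $Z$ is a submatrix of a block circulant matrix with blocks $\Delta_1,\dots,\Delta_w$. Therefore
\[
\|Z\|_2\le\max_{\omega^w=1}\Big\|\sum_{k=1}^w\omega^k\Delta_k\Big\|_2 .
\]
The real and imaginary parts of these sums are $2w\le4\tau$ matrices of size $d_y\times d_u$. Each has i.i.d.\ centered Gaussian rows with covariance at most $(8\tau^2\sigma^2/T)I$. Put $x=\log(8\tau/\delta)$. By a union bound, with probability at least $1-\delta/2$ all of them have norm at most
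\[
\sqrt{8/T}\,\tau\sigma\big(\sqrt{d_y}+\sqrt{d_u}+\sqrt{2x}\big)\le2\sqrt8\,\tau\sigma\sqrt{(d_y+d_u+x)/T}.
\]
Adding the real and imaginary parts and noting that $4\sqrt8<0.9\cdot13$ completes the proof. \hfill$\Box$

\end{document}
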